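# Reinforcement Learning with Heterogeneous Data in Large State Spaces: Coverability Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential decision data often pool several unlabeled groups, each following its own Markov decision process (MDP). Known guarantees need either a small state space or assumptions that let the groups be told apart. We remove both requirements. Suppose that each of $K$ groups has bounded coverability, a standard condition for learning a single MDP. For every fixed $K$, a near-optimal history-dependent policy can then be learned from polynomially many episodes, with an arbitrary model class and no dependence on the number of states. For low-rank groups, the bound has an exponent linear in $K$, which is unavoidable, and scales as $\varepsilon^{-2}$ up to logarithms. Offline, we show that the usual concentrability condition fails already for two groups. Its two-time version gives simultaneous root-$N$ confidence intervals for every $K$ and every trajectory length.

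## 1 Introduction

Patients with the same recorded symptoms may respond to a treatment in different ways, and so may students with the same test scores. When the cause is an unrecorded trait, the population is a mixture of MDPs. The pooled process is not Markov, and a good policy must use each individual's history to adapt.

Chen, Song and Jordan (2022) studied this problem with continuous states and function approximation. Their method clusters the trajectories and learns a policy for each cluster. Clustering needs separated groups and trajectories long enough to reveal their labels. This leaves a basic question. *If each group would be learnable on its own in a large state space, is the unlabeled population learnable too?*

We answer yes whenever the groups are coverable. With $K$ groups of coverability $C$, horizon $T$, $A$ actions and model class $\Theta$,

$$
(KTAC/\varepsilon)^{O(K^2)}\log|\Theta|
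$$

episodes suffice to learn the trajectory law of every policy within $\varepsilon$ in total variation. If the groups have transition rank $d$, with unknown features that may differ between groups, the count is

$$
\{KTAd\log(2/\varepsilon)\}^{O(K)}\,\varepsilon^{-2}\log|\Theta| .
$$

We assume no separation, mixing, reachability, minimum group size or identifiability.

Our methodological contribution is *Cover-and-Splice Exploration* (CASE). It fits a model, finds policies that explore each fitted group, and collects new data by splicing those policies together. On the theoretical side, we prove the bounds above, extend them to smooth continuous-state models, and give positive and negative results for offline data. The main technical tool is an inequality that transfers accuracy from spliced policies to arbitrary ones. It tolerates imperfect coverage and requires coverage in only one of the two models being compared.

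### 1.1 Related work

**Distinguishable groups.** Brunskill and Li (2013), Chen, Song and Jordan (2022) and Kausik et al. (2023) cluster trajectories under separation conditions. Chen, Daskalakis, Golowich and Rakhlin (2024) allow a general class of low-rank models, but need separation and a horizon long enough to decode the group. Results for partially observed processes assume that observations reveal the hidden state (Liu et al., 2022), or that matrices of pasts and futures are well conditioned (Zhang and Jiang, 2024).

**Latent MDPs without separation.** Mixtures of MDPs are also called latent MDPs. With $S$ states, Kwon et al. (2021, Theorem 3.1) prove a lower bound of $\Omega\{(SA/K)^K\varepsilon^{-2}\}$ episodes. Kwon et al. (2023) give an upper bound when the groups differ only in rewards. The closest work is Kwon et al. (2024), who treat general tabular latent MDPs with a bound of order $\mathrm{poly}(S,A,T)^K$.

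We borrow two ideas from that paper. One is to splice policies at a few checkpoints and analyze exploration through off-policy evaluation. The other is to eliminate mixture components one at a time, which goes back to Chen and Moitra (2019). Their exploration argument counts states. Ours must work when some states are never covered, which leads to the deficits and anchors of Section 3.

**Coverage and function approximation.** Xie et al. (2023) introduced coverability and showed that it suffices for exploration in one MDP. Alternating between fitting a model and covering it appears, for one MDP, in Agarwal et al. (2020) and Amortila et al. (2024). These results cannot be applied by treating histories as states, since the resulting coverability can be exponential in $T$.

### 1.2 Notation and organization

We write $\mathrm{TV}$ for total variation distance, $v\circ v'$ for the coordinatewise product, and $a_+=\max(a,0)$. Constants in $O(\cdot)$ are absolute. Section 2 gives the model, Section 3 the procedure and Section 4 the guarantees. Section 5 discusses limitations. The appendices contain the proofs.

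## 2 Statistical Framework

### 2.1 Markov decision process and coverability

Let $\mathcal X_0=\{o\},\mathcal X_1,\dots,\mathcal X_T$ be disjoint finite state sets of arbitrary size, and let $t(x)$ be the time of state $x$. There are $A\ge2$ actions. An MDP specifies $P(y\mid x,a)$ for $x\in\mathcal X_t$ and $y\in\mathcal X_{t+1}$. A policy maps each history $H_t=(x_0,a_0,\dots,x_t)$ to a distribution over actions.

For a policy $\pi$ started at $z$, let $q^\pi(z,y)$ be the probability of visiting $y$. Put $\bar q(z,y)=\max_\pi q^\pi(z,y)$, so that $\bar q(z,z)=1$. By dynamic programming, every linear function of $q^\pi(z,\cdot)$ is maximized by a deterministic Markov policy. Hence each $q^\pi(z,\cdot)$ is a convex combination of the arrays of such policies.

**Definition 1.** The *coverability* of an MDP is $\max_t\sum_{y\in\mathcal X_t}\bar q(o,y)$. Its *rank* is the largest rank of its transition matrices, with rows $(x,a)$ and columns $y$.

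This is the state version of the coefficient of Xie et al. (2023), taken over all policies. It is at most:

- $d$ for an MDP of rank $d$, which includes tabular, block and linear MDPs;
- $C$ if the transition densities at each time are bounded by $C$ with respect to some probability measure;
- the number of controllable latent states in a block MDP with exogenous noise (Xie et al., 2023).

### 2.2 Heterogeneous MDP and model class

A *$K$-group model* $\theta=(w_k,P_k)_{k\le K}$ consists of a probability vector and $K$ MDPs. Each episode draws a hidden label $\omega\sim w$ and follows $P_\omega$. A subscript $k$ indicates a quantity computed in $P_k$. Let $\mathbb P_\theta^\pi$ be the law of the observed trajectory, and define

$$
D(\theta,\theta')=\max_\pi \mathrm{TV}(\mathbb P^\pi_\theta,\mathbb P^\pi_{\theta'}).
$$

Observed rewards are recorded in the state, so their law may depend on the group. The return is any known function of the trajectory with values in $[0,1]$, and $V_\theta(\pi)$ is its mean. Thus $|V_\theta(\pi)-V_{\theta'}(\pi)|\le D(\theta,\theta')$. We compete with all history-dependent policies, including every rule that first classifies an individual and then treats accordingly.

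**Assumption 1.** We are given a finite class $\Theta$ of $K$-group models. Episodes are independent given the policies used. For some $\theta^\circ\in\Theta$ and every $\pi$, the true trajectory law is within $\zeta$ of $\mathbb P^\pi_{\theta^\circ}$ in total variation.

**Assumption 2.** Every group of $\theta^\circ$ has either (a) coverability at most $C$, or (b) rank at most $d$.

The well-specified case is $\zeta=0$. When Assumption 2(a) or 2(b) is used, we first delete the models that violate it from $\Theta$.

## 3 Estimation

### 3.1 Minimum distance fit

We use the estimator of Yatracos (1985). Given a finite set $\mathcal P$ of policies, run each $\sigma\in\mathcal P$ for $N$ episodes, and let $\widehat{\mathbb P}^\sigma$ be the empirical law. Put

$$
\widehat\Delta(\theta)=\max_{\sigma\in\mathcal P}\ \max_{\theta_1,\theta_2\in\Theta}
\big|(\mathbb P^\sigma_\theta-\widehat{\mathbb P}^\sigma)\{\tau:\mathbb P^\sigma_{\theta_1}(\tau)>\mathbb P^\sigma_{\theta_2}(\tau)\}\big| .
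$$

Let $\mathrm{Fit}(\mathcal P)$ minimize $\widehat\Delta$ over $\Theta$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta$,

$$
\widehat\Delta(\theta^\circ)\le s+\zeta,\qquad s=\sqrt{\log(2|\mathcal P||\Theta|^2/\beta)/(2N)}. \tag{1}
$$

The sets in $\widehat\Delta$ attain the total variation distances between models in $\Theta$. Therefore

$$
\max_{\sigma\in\mathcal P}\mathrm{TV}(\mathbb P^\sigma_\theta,\mathbb P^\sigma_{\theta^\circ})\le\widehat\Delta(\theta)+\widehat\Delta(\theta^\circ)\quad\text{for all }\theta\in\Theta. \tag{2}
$$

### 3.2 Spliced plans and covers

Our exploration policies remember one earlier state, called the *anchor*. Initially the anchor is $o$.

- A *rule* $\rho$ chooses an action, possibly at random, from the anchor and the current state.
- A *leg* consists of a rule, an end time and a flag. If the flag is set, the anchor first moves to the current state. The leg then takes one uniformly random action and follows its rule until its end time.
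- A *plan* is a sequence of legs with increasing end times. Its trajectory is recorded until the last leg ends.

For a nonempty list $\Psi$ of rules, repetitions allowed, let $\mathcal P(\Psi,\ell)$ be the plans with at most $\ell$ legs and rules from $\Psi$. Then $|\mathcal P(\Psi,\ell)|\le(3T|\Psi|)^\ell$.

Let $q^\rho(z',z,y)$ be the probability that a leg with rule $\rho$, anchor $z'$, start $z$ and end time $t(y)$ ends at $y$. Write $q^\Psi=\sum_{\rho\in\Psi}q^\rho$.

A *schedule* consists of times $0=t_0<\dots<t_h\le T$, which delimit $h$ phases, and anchor times $\alpha(t)\le t$ satisfying

$$
\alpha(i)\in\{\alpha(t),i\}\quad\text{whenever } t_{g-1}\le t<i\le t_g. \tag{3}
$$

We use two kinds. The *free schedule* has $h=1$, $t_1=T$ and $\alpha(t)=t$. The *schedule of a plan* has its legs as phases, $\alpha(t)$ equal to the time of the anchor in force for action $a_t$, and $\alpha(t_h)=t_h$.

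**Definition 2.** Fix a schedule, a policy $\pi$, a list $\Psi$ and $B\ge1$. Let $\pi|H_t$ be the continuation of $\pi$ after $H_t$. For $t_{g-1}\le t<t_g$, put

$$
u_k(H_t)=\sum_{y:\ t<t(y)\le t_g}\Big\{q_k^{\pi|H_t}(x_t,y)-B\,q_k^\Psi(x_{\alpha(t)},x_t,y)\Big\}_+ .
$$

The *deficit* is $\mathcal U_\theta(\pi,\Psi,B)=\mathbb E^\pi_\theta\sum_{t<t_h}u_\omega(H_t)$. A list $\Phi$ is an *$\varepsilon$-cover* of $\theta$ if $\mathcal U_\theta(\pi,\Phi,A)\le\varepsilon/4$ for every $\pi$ under the free schedule.

The deficit measures how much probability $\pi$ sends to states that the legs rarely reach from the same starting point.

### 3.3 Cover-and-Splice Exploration

**Algorithm 1 (CASE).** The inputs $m,I,N,\eta$ are specified in Section 4.2. Let $\Psi_1$ contain one rule that always plays a fixed action. For $i=1,\dots,I$:

1. Compute $\widehat\theta_i=\mathrm{Fit}\{\mathcal P(\Psi_i,12K+4)\}$ from fresh episodes.
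2. Construct an $\varepsilon$-cover $\Phi_i$ of $\widehat\theta_i$ with $m$ rules, as in Lemma 1.
3. Compute $\widetilde\theta_i=\mathrm{Fit}\{\mathcal P(\Phi_i,4K+2)\}$ from fresh episodes.
4. If $\mathrm{TV}(\mathbb P^\sigma_{\widehat\theta_i},\mathbb P^\sigma_{\widetilde\theta_i})\le4\eta$ for all $\sigma\in\mathcal P(\Phi_i,4K+2)$, return $\widehat\theta_i$. Otherwise append $\Phi_i$ to $\Psi_i$ to form $\Psi_{i+1}$.

## 4 Theory

### 4.1 A transfer inequality

**Theorem 1.** Let $\theta,\theta'$ be any $K$-group models. Fix a schedule with $h$ phases, a policy $\pi$ run until time $t_h$, a list $\Psi$ and $B\ge1$. With $n=2K+h$,

$$
\mathrm{TV}(\mathbb P^\pi_\theta,\mathbb P^\pi_{\theta'})\le
\big(300ABT^2|\Psi|^2\big)^{n}\max_{\sigma\in\mathcal P(\Psi,2n)}\mathrm{TV}(\mathbb P^\sigma_\theta,\mathbb P^\sigma_{\theta'})+2\,\mathcal U_\theta(\pi,\Psi,B).
$$

The number of states does not appear. The deficit is not multiplied by the large factor, and it is computed under $\theta$ alone. We apply the theorem with $\theta=\widehat\theta_i$ to show that a returned model is accurate, and with $\theta=\theta^\circ$ to show that CASE stops.

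### 4.2 Online estimation and optimal policy

The first lemma shows that small covers exist. The second shows that newly proposed rules cannot keep finding new territory in the true model.

**Lemma 1.** Under Assumption 2(a), every $\theta\in\Theta$ has an $\varepsilon$-cover with $m=K\lceil8T^2C/\varepsilon\rceil$ rules. Under Assumption 2(b), it has one with $m=KT^2d^2$ rules that ignore the anchor.

**Lemma 2.** Let $\Phi_1,\Phi_2,\dots$ be any lists of $m$ rules, and form $\Psi_i$ as in CASE. Let $e_i$ be the largest value of $\mathcal U_{\theta^\circ}(\sigma,\Psi_i,A)$ over plans $\sigma$ with rules from $\Phi_i$, each under its own schedule. For $\eta\in(0,1)$, we have $\min_{i\le I}e_i\le\eta$ in either of these cases:

(a) Assumption 2(a) holds and $I=\lceil128AmT^7C^3/\eta^3\rceil$.

(b) Assumption 2(b) holds, the rules ignore the anchor, and $I=\lceil c_0KT^2d^2\log(KTAdm/\eta)\rceil$ for a large absolute constant $c_0$.

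Take $m$ and $I$ from these lemmas, with

$$
\Gamma_1=(300A^2T^2m^2)^{2K+1},\quad \eta=\frac{\varepsilon}{10\Gamma_1},\quad
\Gamma_2=(300A^2T^2I^2m^2)^{6K+2},\quad \delta=\frac{\eta}{\Gamma_2},
$$

$$
N=\big\lceil8\delta^{-2}\log\{4I(3TIm)^{12K+4}|\Theta|^2/\beta\}\big\rceil .
$$

**Theorem 2 (Main result).** There is an absolute constant $c$ with the following property. Let $\varepsilon,\beta\in(0,1/2)$, and put

$$
\Xi=\begin{cases}(KTAC/\varepsilon)^{cK^2}&\text{under Assumption 2(a)},\\[2pt]
\{KTAd\log(2/\varepsilon)\}^{cK}/\varepsilon&\text{under Assumption 2(b)}.\end{cases}
$$

Suppose Assumption 1 holds with $\zeta\le1/\Xi$. Then CASE uses at most $\Xi^2\log(|\Theta|/\beta)$ episodes. With probability at least $1-\beta$, it returns $\widehat\theta$ with $D(\widehat\theta,\theta^\circ)\le\varepsilon$.

On this event, for every return function, an optimal policy of $\widehat\theta$ is $2(\varepsilon+\zeta)$-optimal in the true environment.

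**Remark 1.** Tabular models have rank at most $S$. The lower bound of Kwon et al. (2021) therefore shows that an exponent linear in $K$ and the factor $\varepsilon^{-2}$ are necessary in case (b).

The tolerance for misspecification does not depend on the number of states. Continuous models can thus be discretized as finely as needed.

**Corollary 1.** Let the environment have $K$ groups and states in $[0,1]^p$. Suppose the initial and transition densities are bounded by $C$ and are jointly Hölder in the current and next state, with constant $C$ and exponent $\nu\in(0,1]$ in the maximum norm. Then $(KTAC/\varepsilon)^{O(K^2p/\nu)}\log(1/\beta)$ episodes suffice, with probability at least $1-\beta$, to estimate the trajectory laws of all policies within $2\varepsilon$ in total variation.

### 4.3 Offline estimation and inference

Now let $N$ trajectories be collected by a known Markov behavior policy $b$.

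**Assumption 3 (Two-time concentrability).** We have $b(a\mid x)\ge1/C$ for all $x,a$. For each group $k$ of $\theta^\circ$, every policy $\pi$, all times $t<t'$ and all states $z,y$,

$$
\mathbb P_k^\pi(x_t=z,\ x_{t'}=y)\le C\,\mathbb P_k^b(x_t=z,\ x_{t'}=y).
$$

For example, the displayed bound holds with $C=C_0^4$ when all transition densities lie between $1/C_0$ and $C_0$.

**Theorem 3.** Suppose Assumption 1 holds with $\zeta=0$. Take $\mathcal P=\{b\}$, let $s$ be as in (1), and let $\mathcal I(\pi)$ be the smallest interval containing $\{V_\theta(\pi):\widehat\Delta(\theta)\le s\}$. With probability at least $1-\beta$, we have $V_{\theta^\circ}(\pi)\in\mathcal I(\pi)$ for all $\pi$.

If Assumption 3 holds, then on the same event $D(\mathrm{Fit}(\mathcal P),\theta^\circ)\le2Ls$ and every $\mathcal I(\pi)$ has length at most $4Ls$, where $L=(300C^3T^2)^{2K+1}$.

The rate is $N^{-1/2}$ for every fixed $T$, even if no trajectory can be classified. The proof uses only the zero-deficit case of Theorem 1, which is close to the off-policy lemma of Kwon et al. (2024).

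For a single MDP, concentrability at one time is enough. With two groups it is not.

**Theorem 4.** For each $T\ge4$, there are two 2-group models with two actions and at most three states per time that have the following properties. With $b$ uniform, every group satisfies $\mathbb P_k^\pi(x_t=y)\le16T\,\mathbb P_k^b(x_t=y)$ for all $\pi,t,y$. Yet if $N\le2^{T-2}$, every offline procedure has expected suboptimality at least $1/8$ in one of the two models.

## 5 Summary

A fixed number of hidden groups does not destroy learnability under coverability. The groups need not be separated or recovered, and the size of the state space plays no role. Offline, heterogeneity changes what the data must cover: one-time coverage can fail, while two-time coverage suffices.

Our results have limits. They use a class of transition models, whereas Chen, Song and Jordan (2022) model only $Q$ functions. They concern population values, since group-wise values need not be identified. We make no claim about running time, and the constants are too large for direct practical use. We also do not know whether the exponent $O(K^2)$ under general coverability can be reduced to $O(K)$.

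## Appendix A. Proof of Theorem 1

Number the groups of $\theta$ by $1,\dots,K$ and those of $\theta'$ by $K+1,\dots,2K$. Call $c\in\mathbb R^{2K}$ *oriented* if its first $K$ coordinates are nonnegative and the others are nonpositive.

For an edge $e=(x,a,y)$, let $p(e)=(P_j(y\mid x,a))_{j\le2K}$. For a path $\tau$, let $p(\tau)$ be the coordinatewise product over its edges. If $\tau$ continues a history $H$, let $\pi(\tau\mid H)$ be the product of its action probabilities.

For a history $H$ at time $t\le t_h$ and an oriented $c$, define

$$
M(c,H)=\sum_\tau\pi(\tau\mid H)\{c^\top p(\tau)\}_+,
$$

$$
U(c,H)=\sum_\tau\pi(\tau\mid H)\sum_{k\le K}c_kp_k(\tau)\sum_{i=t}^{t_h-1}u_k\{(H\tau)_i\}.
$$

Here $\tau$ ranges over continuations to time $t_h$, and $(H\tau)_i$ is the history at time $i$. Define also the seminorm

$$
O_\ell(c;z',z)=\sum_\sigma\Big\|\sum_jc_j\,\mathbb P_j^\sigma(\cdot\mid z',z)\Big\|_1 .
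$$

This sum is over plans with at most $\ell$ legs and rules from $\Psi$, started at $z$ with anchor $z'$. The empty plan contributes $|\sum_jc_j|$.

**Claim.** If $|\operatorname{supp}c|+\#\{g:t_g>t\}\le n$, then

$$
M(c,H)\le(16AB)^n\,O_{2n}(c;x_{\alpha(t)},x_t)+2U(c,H). \tag{4}
$$

The theorem follows by taking $t=0$ and $c=(w,-w')$. Then $M$ is the total variation distance and $U$ is the deficit. Moreover, $O_{2n}$ is at most $2(3T|\Psi|)^{2n}$ times the maximum over plans, and $2\cdot144^n\le300^n$.

We prove (4) by induction on $n$. It is immediate if $c=0$. If $t=t_h$, it follows from the empty plan. These cases include $n=0$.

Otherwise let $z=x_t$ and $z'=x_{\alpha(t)}$, and let $t'$ be the first phase end after $t$. Abbreviate $\pi(\tau\mid H)$ to $\pi(\tau)$.

**Step I. Removing one group.** Put $v_z=c$, and put $v_y=c\circ q^\Psi(z',z,y)$ for $t<t(y)\le t'$. Consider an edge $e=(x,a,y)$ with $x=z$ or $t<t(x)<t'$. If $v_y\ne0$, define

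$$
\lambda_e=\min_{j:\,v_y(j)\ne0}\frac{v_x(j)\,p_j(e)}{v_y(j)}\ \ge0 .
$$

The vector $v_x\circ p(e)-\lambda_ev_y$ is oriented. It vanishes outside $\operatorname{supp}c$ and at the minimizing coordinate, so its support is strictly smaller than that of $c$.

**Step II. Bounded path weights.** We define weights $\Lambda$ on paths from $z$, one time step at a time up to $t'$. The empty path has weight one. When $v_y\ne0$, put

$$
G(y)=\sum_{\tau e\text{ ending at }y}\pi(\tau e)\Lambda(\tau)\lambda_e .
$$

Call $y$ *live* if $v_y\ne0$ and $G(y)\le2B$, and *dead* otherwise. For $e=(x,a,y)$, set

$$
\big(\Lambda(\tau e),\,r_e\big)=
\begin{cases}\big(\Lambda(\tau)\lambda_e,\ v_x\circ p(e)-\lambda_ev_y\big)&\text{if $y$ is live},\\
\big(0,\ v_x\circ p(e)\big)&\text{if $y$ is dead}.\end{cases}
$$

By construction, for every $y$, including $y=z$,

$$
\sum_{\tau\text{ ending at }y}\pi(\tau)\Lambda(\tau)\le2B. \tag{5}
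$$

In both cases $\Lambda(\tau)\,v_x\circ p(e)=\Lambda(\tau e)v_y+\Lambda(\tau)r_e$. Telescoping along a path $\tau=e_1\cdots e_l$ that ends at $y$, with $t(y)\le t'$, gives

$$
c\circ p(\tau)=\Lambda(\tau)v_y+\sum_{i=1}^l\Lambda(e_1\cdots e_{i-1})\,r_{e_i}\circ p(e_{i+1}\cdots e_l). \tag{6}
$$

Every term in (6) is oriented, so there is no cancellation in any coordinate.

**Step III. Mass entering dead states.** Fix a dead $y$ and $k\le K$ with $c_k>0$. Write $q=q_k^{\pi|H}(z,y)$ and $q'=q_k^\Psi(z',z,y)$. By (6),

$$
F_k(y):=\sum_{\tau e\text{ ending at }y}\pi(\tau e)\Lambda(\tau)r_e(k)\le c_kq .
$$

If $v_y=0$, then $q'=0$. Otherwise the definition of $\lambda_e$ gives $F_k(y)\ge G(y)v_y(k)\ge2Bc_kq'$. In either case $q\ge2Bq'$, and hence $q\le2(q-Bq')_+$. Coordinates with $c_k=0$ contribute nothing. Therefore

$$
\sum_{y\text{ dead}}\sum_{k\le K}F_k(y)\le2\sum_{k\le K}c_ku_k(H). \tag{7}
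$$

**Step IV. Recursion.** Apply (6) to the part of a path up to time $t'$, and multiply by the likelihood vector of the remainder. Sum the coordinates, take positive parts and sum against $\pi$. For the dead terms use $M(r,\cdot)\le\sum_{k\le K}r(k)$ and (7). We obtain

$$
M(c,H)\le\sum_{\tau\text{ to time }t'}\pi(\tau)\Lambda(\tau)M(v_y,H\tau)
+\sum_{\tau e:\ y\text{ live}}\pi(\tau e)\Lambda(\tau)M(r_e,H\tau e)+2\sum_{k\le K}c_ku_k(H),
$$

where $y$ denotes the last state of each path. In the first sum one fewer phase remains. In the second the support is smaller. The induction hypothesis with $n-1$ thus applies to every term in both sums.

The resulting $U$-terms involve only deficits at times after $t$. By (6) and nonnegativity, their weighted sum is at most $U(c,H)-\sum_{k\le K}c_ku_k(H)$. After doubling and adding the last term above, they contribute at most $2U(c,H)$.

It remains to bound the $O$-terms. Write $O'(v,y)=O_{2n-2}(v;z',y)$. By (3), the anchor required at $y$ is either $z'$ or $y$. We have $O_{2n-2}(v;y,y)\le2O'(v,y)$, because a plan started with anchor $y$ behaves like the same plan with its first flag set.

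For live $y$, the triangle inequality gives $O'(r_e,y)\le O'(v_x\circ p(e),y)+\lambda_eO'(v_y,y)$. Using (5), the $O$-terms therefore sum to at most

$$
(16AB)^{n-1}\cdot4B\Big\{2\sum_{t<t(y)\le t'}O'(v_y,y)+\sum_eO'(v_x\circ p(e),y)\Big\}. \tag{8}
$$

**Step V. Realizing these terms by plans.** Fix $\rho\in\Psi$, a time $i>t$ and a plan $\sigma$ starting at time $i$. Put the unflagged leg with rule $\rho$ and end time $i$ in front of $\sigma$. Then

$$
\sum_{y\in\mathcal X_i}\Big\|\sum_jc_j\,q_j^\rho(z',z,y)\,\mathbb P_j^\sigma(\cdot\mid z',y)\Big\|_1
$$

is the $\ell_1$ norm of a marginal of the signed law under the longer plan. Taking a marginal cannot increase this norm. Different triples $(\rho,i,\sigma)$ give different plans, so

$$
\sum_yO'(v_y,y)\le O_{2n}(c;z',z).
$$

For the edges, insert an unflagged one-step leg before $\sigma$. It plays each action with probability $1/A$. The same argument bounds the contribution of edges leaving $z$ by $A\,O_{2n}(c;z',z)$. With two added legs, it gives the same bound for all other edges together.

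Thus (8) is at most $(16AB)^{n-1}\cdot4B(2+2A)\,O_{2n}(c;z',z)$. Since $4B(2+2A)\le16AB$, this proves (4). ∎

## Appendix B. Proofs for Online Estimation

We first record two facts.

**Coverability from later states.** For one MDP of coverability $C$, put $\kappa(z)=1+\sum_{t(y)>t(z)}\bar q(z,y)$. For $t(y)>t$, the quantity $\mathbb E^\pi\bar q(x_t,y)$ is the probability of reaching $y$ by following $\pi$ until time $t$ and then aiming optimally at $y$. It is therefore at most $\bar q(o,y)$. Summing over $y$ gives

$$
\mathbb E^\pi\kappa(x_t)\le1+TC\le2TC\quad\text{for every $\pi$ and $t$}. \tag{9}
$$

**Spanners** (Awerbuch and Kleinberg, 2008). Given finitely many nonnegative vectors, choose from them a basis of their span with maximal absolute determinant. By Cramer's rule, each vector has coefficients in $[-1,1]$ in this basis. Each is therefore coordinatewise at most the sum of the basis vectors. Applied to the rows of a transition matrix, this shows that rank $d$ implies coverability at most $d$.

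### B.1 Proof of Lemma 1

We construct rules for each group and concatenate the lists, repeating rules if necessary to reach length $m$. Adding rules cannot increase a deficit.

(a) Fix a group and a state $z$, and let $m_0=\lceil8T^2C/\varepsilon\rceil$. Successively choose $\pi_i$ to maximize

$$
f_i(\pi)=\sum_{t(y)>t(z)}\Big\{q^\pi(z,y)-\max_{j<i}q^{\pi_j}(z,y)\Big\}_+,
$$

where an empty maximum is zero. By convexity, $\pi_i$ can be taken deterministic and Markov. The values $f_i(\pi_i)$ are nonincreasing, and their sum telescopes to at most $\kappa(z)$. Hence $f_{m_0+1}(\pi)\le\kappa(z)/m_0$ for all $\pi$.

For $i\le m_0$, let rule $\rho_i$ follow the policy $\pi_i$ constructed for its anchor. Its leg differs from $\pi_i$ only in the first, uniform action, so $Aq^{\rho_i}(z,z,y)\ge q^{\pi_i}(z,y)$. Under the free schedule this gives $u_k(H_t)\le\kappa_k(x_t)/m_0$. By (9), the deficit is at most $2T^2C/m_0\le\varepsilon/4$.

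(b) Write $P(y\mid x,a)=\phi(x,a)^\top\mu(y)$ with vectors in $\mathbb R^d$. Let $\bar\phi(z)$ be the average of $\phi(z,a)$ over actions. For a rule that ignores the anchor,

$$
q^\rho(z,y)=\bar\phi(z)^\top W^\rho_{t(z),t(y)}\,\mu(y)
$$

for some $d\times d$ matrices $W^\rho_{t,t'}$, where we drop the anchor from the notation. The arrays $(q^\rho(z,y))_{z,y}$ thus span a space of dimension at most $T^2d^2$.

Take a spanner $\Phi$ among the deterministic rules of this kind. Since $\bar q(z,y)$ is attained by a deterministic Markov policy,

$$
\bar q(z,y)\le A\max_\rho q^\rho(z,y)\le Aq^\Phi(z,y).
$$

The deficit is zero. ∎

### B.2 Proof of Lemma 2

Suppose a plan is at state $z$, in a leg with rule $\rho$ and anchor $z'$. Until that leg ends, its continuation differs from a fresh leg at most in the first action. Its visiting probabilities are therefore at most $Aq_k^\rho(z',z,\cdot)$. Consequently,

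$$
u_k(H_t)\le\min\Big[T,\ A\sum_y\{q_k^\rho(z',z,y)-q_k^{\Psi_i}(z',z,y)\}_+\Big]. \tag{10}
$$

(a) Let $R=8T^3C/\eta$. By (9) and Markov's inequality, at each time the probability that $\kappa_k(x_t)>R$ or $\kappa_k(x_{\alpha(t)})>R$ is at most $4TC/R$. These events contribute at most $4T^3C/R=\eta/2$ to the deficit.

For $t(z')\le t(z)<T$, put

$$
g_k(z',z)=\bar q_k(o,z')\,\bar q_k(z',z)\,\mathbf 1\{\kappa_k(z')\le R,\ \kappa_k(z)\le R\}.
$$

This bounds the probability of each remaining pair $(z',z)$ under every policy. By (10),

$$
e_i\le\frac\eta2+A\sum_kw_k\sum_{\rho\in\Phi_i}\sum_{z',z,y}g_k(z',z)\{q_k^\rho(z',z,y)-q_k^{\Psi_i}(z',z,y)\}_+ .
$$

Fix $k,z',z,y$ and one of the $m$ positions in the lists. The list $\Psi_i$ contains all earlier rules at that position. Each positive part is therefore at most the increase of their running maximum, and the sum over $i$ is at most $\bar q_k(z,y)$. Also,

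$$
\sum_{z',z,y}g_k(z',z)\,\bar q_k(z,y)\le R^2\sum_{t(z')<T}\bar q_k(o,z')\le R^2TC .
$$

It follows that $I^{-1}\sum_{i\le I}e_i\le\eta/2+AmR^2TC/I\le\eta$.

(b) Define $Z^\rho=\big(w_k\,\bar q_k(o,z)\,q_k^\rho(z,y)\big)_{k,z,y}$ and $Z^\Psi=\sum_{\rho\in\Psi}Z^\rho$. The vectors $Z^\rho$ are nonnegative, have $\ell_1$ norm at most $T^2d$, and lie in a space of dimension at most $KT^2d^2$. By (10),

$$
e_i\le A\sum_{\rho\in\Phi_i}\|(Z^\rho-Z^{\Psi_i})_+\|_1 .
$$

Suppose $e_i>\eta$ for all $i\le I$. Choose $\rho_i\in\Phi_i$ with $\|(Z^{\rho_i}-Z^{\Psi_i})_+\|_1>\eta':=\eta/(Am)$.

Consider the sums of $Z^{\rho_i}$ over two different subsets of $\{1,\dots,I\}$. Let $i$ be the largest index at which the subsets differ. Up to sign, the difference of the sums is $Z^{\rho_i}-\sum_{j<i}s_jZ^{\rho_j}$ with $s_j\in\{-1,0,1\}$. This vector is coordinatewise at least $Z^{\rho_i}-Z^{\Psi_i}$, so its norm exceeds $\eta'$.

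We have found $2^I$ points that are $\eta'$-separated in a ball of radius $IT^2d$. Comparing volumes gives

$$
2^I\le(1+2IT^2d/\eta')^{KT^2d^2}.
$$

This fails for the stated $I$ when $c_0$ is large enough. ∎

### B.3 Proof of Theorem 2

All lists have at most $Im$ rules, and there are at most $2I$ calls to Fit. Apply (1) conditionally on the past, with failure probability $\beta/(2I)$ for each call. Our choice of $N$ gives $s\le\delta/4$.

Suppose $\zeta\le\delta/4$. By (2), with probability at least $1-\beta$ every fitted model is within $\delta$ of $\theta^\circ$ on all plans used to fit it. We work on this event.

**A returned model is accurate.** If the test passes in round $i$, then $\widehat\theta_i$ and $\theta^\circ$ differ by at most $4\eta+\delta\le5\eta$ on $\mathcal P(\Phi_i,4K+2)$. Apply Theorem 1 with $\theta=\widehat\theta_i$, the free schedule, the cover $\Phi_i$ and $B=A$. It gives

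$$
D(\widehat\theta_i,\theta^\circ)\le5\eta\Gamma_1+\varepsilon/2=\varepsilon .
$$

**Some round passes.** Suppose all $I$ tests fail. Lemma 2 supplies a round with $e_i\le\eta$. For $\sigma\in\mathcal P(\Phi_i,4K+2)$, apply Theorem 1 with $\theta=\theta^\circ$, the schedule of $\sigma$, the list $\Psi_i$ and $B=A$. Here $n\le6K+2$, so all the required plans were used to fit $\widehat\theta_i$. Hence

$$
\mathrm{TV}(\mathbb P^\sigma_{\theta^\circ},\mathbb P^\sigma_{\widehat\theta_i})\le\Gamma_2\delta+2\eta=3\eta .
$$

Since $\widetilde\theta_i$ is within $\delta\le\eta$ of $\theta^\circ$ on every such $\sigma$, the test passes. This is a contradiction.

**Number of episodes.** The total is at most $2I(3TIm)^{12K+4}N$.

In case (a), both $1/\eta$ and $I$ are $(KTAC/\varepsilon)^{O(K)}$. The number of plans and $1/\delta$ are therefore $(KTAC/\varepsilon)^{O(K^2)}$.

In case (b), $1/\eta=(KTAd)^{O(K)}/\varepsilon$ and $I=O\{K^2T^2d^2\log(KTAd/\varepsilon)\}$. The number of plans and $\varepsilon/\delta$ are therefore $\{KTAd\log(2/\varepsilon)\}^{O(K)}$.

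For large $c$, the total is at most $\Xi^2\log(|\Theta|/\beta)$, and $1/\Xi\le\delta/4$ as required. Finally, every policy's value under $\widehat\theta$ is within $\varepsilon+\zeta$ of its true value, which gives the last assertion. ∎

### B.4 Proof of Corollary 1

Divide $[0,1]^p$ into $S=J^p$ equal cubes, and average each density over the cubes of the current and next state. Each density changes by at most $CJ^{-\nu}$. By stepwise coupling, each trajectory law changes by at most $\zeta_0=TCJ^{-\nu}$.

The averaged model is a finite $K$-group model with transition probabilities at most $C/S$. Every such model has groups of coverability at most $C$. Partition the parameters of these models into boxes of side $\zeta_0/(K+TS)$, and let $\Theta$ contain one model from each nonempty box. Then

$$
\log|\Theta|=O\{KTAS^2\log(KTS/\zeta_0)\},
$$

and the process of observed cubes satisfies Assumption 1 with $\zeta=2\zeta_0$.

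Since $\Xi$ does not depend on $S$, we may take $J=\lceil(2TC\Xi)^{1/\nu}\rceil$ and apply Theorem 2. This gives the stated number of episodes.

Extend $\widehat\theta$ by drawing positions uniformly within cubes. In any piecewise constant model these positions are independent noise, which a policy could generate itself. The bounds in $D$ therefore also hold for policies that see exact positions. The total error is at most $\varepsilon+2\zeta_0\le2\varepsilon$. ∎

## Appendix C. Proofs for Offline Data

### C.1 Proof of Theorem 3

Let $z$ be reachable in group $k$. Since $b$ gives every action positive probability, $b$ reaches $z$. Apply Assumption 3 to the policy that follows $b$ until time $t(z)$ and then switches to an arbitrary $\pi$. It shows that $q_k^\pi(z,y)$ is at most $C$ times the probability of going from $z$ to $y$ under $b$.

Take $\Psi=(b)$. That last probability is at most $Aq_k^\Psi(z,z,y)$. With $B=CA$ and the free schedule, every deficit under $\theta^\circ$ is therefore zero.

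A plan with at most $4K+2$ legs differs from $b$ in at most that many actions. Its likelihood ratio to $b$ is the same in every model and is at most $(C/A)^{4K+2}$, where $C/A\ge1$. Theorem 1 now gives, for every $K$-group model $\theta$,

$$
D(\theta^\circ,\theta)\le(300A^2CT^2)^{2K+1}(C/A)^{4K+2}\,\mathrm{TV}(\mathbb P^b_{\theta^\circ},\mathbb P^b_\theta)
=L\,\mathrm{TV}(\mathbb P^b_{\theta^\circ},\mathbb P^b_\theta).
$$

On the event (1), $\widehat\Delta(\theta^\circ)\le s$. This proves simultaneous coverage without Assumption 3. By (2), every $\theta$ with $\widehat\Delta(\theta)\le s$, including the minimizer, satisfies $D(\theta^\circ,\theta)\le2Ls$. Both remaining assertions follow. ∎

### C.2 Proof of Theorem 4

Let the actions, the two equally likely groups $\omega$, and the model index $\theta$ all take values $\pm1$.

- The first transition leads to *pool* or to a state $s_\omega$, each with probability $1/2$.
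- At times $1,\dots,T-2$, *pool* moves to *lane* with probability $1/T$ and otherwise stays. From $s_{\pm1}$ or *lane*, action $+1$ leads to *lane* and action $-1$ to an absorbing state *out*.
- At time $T-1$, action $a$ in *lane* leads to *win* if $a=\theta\omega$. All other cases lead to *lose*.

The return is the indicator of *win*. Under $b$, *pool* has probability at least $\frac12(1-1/T)^T\ge\frac18$ at each time $1,\dots,T-1$. Hence *lane* has probability at least $1/(8T)$, and *win* at least $1/(16T)$. Every other reachable state has probability at least $1/4$. This proves the one-time bound.

A trajectory through *pool* reveals nothing about $\omega$ before the last step. If it reaches that step in *lane*, its outcome is a fair coin in both models. The two laws thus differ only on trajectories that pass through $s_{\pm1}$ and are in *lane* at time $T-1$. These have probability $2^{1-T}$. The laws of the two datasets are therefore within $N2^{1-T}\le1/2$ in total variation.

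Let $r$ be the probability of moving from *pool* to *lane* by time $T-1$, given a start in *pool*. In both models the optimal value is $1/2+r/4$.

For any fixed policy, the sum of its two values equals its probability of being in *lane* at time $T-1$. This is at most $1/2+r/2$, so its two suboptimalities sum to at least $1/2$.

The two dataset laws share mass at least $1/2$. The two expected suboptimalities of any procedure therefore sum to at least $1/4$, and one of them is at least $1/8$. ∎
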